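# Limits of Asymmetric Combination Weights in Saddle-Point Escape under Multiplicative Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vlaski and Sayed showed that, for small normalized step-sizes, the saddle-point escape time of diffusion is governed by a weighted noise power, which the Metropolis–Hastings policy minimizes on every connected graph. We ask how much any choice of weights can gain when the common step-size is also tuned. We study a strict saddle that satisfies their four modeling conditions, with multiplicative gradient noise and a vanishing additive noise floor. For this saddle, we determine the best escape time over all reversible policies, on every connected graph and for every noise profile, up to logarithmic factors. The answer is a min–max version of their design problem. Non-reversible and periodically switched policies gain at most a further factor $\sqrt D$, up to logarithms, where $D$ is the length of the longest induced path. For equal noise levels, noise-to-curvature ratio $\kappa$ and fixed $h$, the best escape time on trees of depth $h$ is $\kappa^{1+1/(2^{h+2}-3)}$, up to logarithms in $\kappa$ and the network size. On trees that attain this value, Metropolis–Hastings improves on a single agent by at most a logarithmic factor.

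## 1. Introduction and Related Work

Let $K\ge2$ agents occupy the vertices of a connected undirected graph, and let $\mathcal N_k$ consist of agent $k$ and its neighbors. The diffusion strategy is

$$
\phi_{k,i}=w_{k,i-1}-\mu\,\widehat{\nabla J}_k(w_{k,i-1}),\qquad w_{k,i}=\sum_{\ell\in\mathcal N_k}a_{\ell k}\,\phi_{\ell,i}. \tag{1}
$$

The *policy* $A=[a_{\ell k}]$ is nonnegative and supported on the graph, and its columns sum to one. If it is irreducible, it has a unique probability vector $p$ with $Ap=p$, its Perron vector.

Suppose agent $k$ has noise level $\sigma_k$. Vlaski and Sayed [1] divide the step-size by $\sum_kp_k^2\sigma_k^2$ and obtain an escape time proportional to that quantity. This leads them to the design problem

$$
\min_A\ \sum_kp_k^2\sigma_k^2=\Big(\sum_k\sigma_k^{-2}\Big)^{-1}\triangleq\Sigma . \tag{2}
$$

The Metropolis–Hastings policy solves (2), and the value does not depend on the graph.

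The resulting speedup comes from enlarging the step-size, while the analysis in [1] requires the step-size to be sufficiently small. At larger step-sizes there is a conflict. Groups of agents must exchange iterates often enough to average their noise. But the stationary flow through a relay $k$ is at most $p_k$, so a busy relay needs a large Perron weight and injects its own noise.

We show that this conflict is captured by replacing (2) with

$$
\min_A\ \max_q\ \Big\{\sum_kq_k^2\sigma_k^2-\frac1{\mu^2}\Big(1-\sum_{k,\ell}\sqrt{q_kq_\ell\,a_{k\ell}a_{\ell k}}\Big)\Big\}. \tag{3}
$$

Here $A$ ranges over reversible policies on subsets of the agents, and $q$ ranges over probability vectors on the chosen subset. Setting $q=p$ recovers the objective in (2). For the saddle of Section 2, problem (3) determines the best escape time of reversible policies up to logarithmic factors. It also limits all periodic schedules of policies (Theorem 3).

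Section 4 evaluates (3) in examples. With equal noise levels and noise-to-curvature ratio $\kappa$, a single agent needs time of order $\kappa^2$, and a large complete graph needs time of order $\kappa$. On a star with at least $8\kappa^2$ leaves, the best schedule needs $\kappa^{6/5}$ and Metropolis–Hastings needs at least $\kappa^2$, both up to logarithms in $K\kappa$.

### 1.1. Related Works

Second-order guarantees for decentralized gradient methods appear in [1]–[4], and the solution of (2) is described in [5]. Agent-dependent variances in non-convex problems are studied in [6]. Vogels, Hendrikx and Jaggi [7] showed that an effective number of neighbors governs the usable step-size. They compute mean-square rates for a given symmetric policy on a convex problem with multiplicative noise. See also [8] for bounds involving the whole spectrum. Vertex bottlenecks are known to limit the fastest mixing chain with a prescribed stationary law [9]. In our problem the stationary law is also a design variable.

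Multiplicative noise can make a saddle attractive for a single agent [10, 11]. On a network, the relevant growth rate is the free energy of a directed polymer [12]. The closest results on general graphs are those of Cosco, Seroussi and Zeitouni [13] and of Kajino, Konishi and Nakashima [14]. Their quantitative free-energy bounds concern a given walk with identically distributed noise, under heat-kernel and volume-growth assumptions. Optimizing over policies requires bounds without such assumptions.

Several of our tools are borrowed. They are size-biasing and second and fractional moments for polymers [12, 15], the entropy bound on selection bias [16], Maz'ya's truncation argument [17], Miclo's entropy inequality [18], and Rademacher–Menshov dyadic chaining. The penalty in (3) is a Donsker–Varadhan functional. Maximizing a quadratic form against it is familiar from the study of intersection local times [19].

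## 2. Modeling Conditions

Fix $0<\tau\le\delta$ and noise levels $0<\sigma_k\le\delta$. Let $\psi$ be smooth, odd and compactly supported, with $\psi(x)=x$ on $[-1,1]$, $|\psi|\le2$ and $|\psi'|\le1$.

**Assumption 1 (Common strict saddle).** Every agent has the cost
$$
J(x,y)=-\tau\int_0^x\psi(u)\,du+\frac\delta2y^2,\qquad w=(x,y)\in\mathbb R^2,
$$
and starts at the origin, where the Hessian is $\operatorname{diag}(-\tau,\delta)$.

**Assumption 2 (Gradient noise).** For some $\varepsilon\in(0,1)$,
$$
\widehat{\nabla J}_k(w)=\nabla J(w)-\sigma_k\big(\xi_{k,i}\,\psi(x)\,e_1+\varepsilon\,\zeta_{k,i}\big).
$$
The $\xi_{k,i}$ are uniform signs, the $\zeta_{k,i}$ are standard Gaussian vectors, and all are independent.

**Assumption 3 (Step-size and weights).** All agents use one constant step-size $\mu\in(0,1/(2\delta)]$. Iteration $i$ uses a policy $A_i$ from a deterministic periodic sequence, called a *schedule*. The period is arbitrary.

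A fixed policy is a schedule of period one. We call it *reversible* if it is irreducible and $p_ka_{\ell k}=p_\ell a_{k\ell}$ for all $k,\ell$. Examples are Metropolis–Hastings, all irreducible symmetric policies, and all irreducible policies on a tree.

This example satisfies Assumptions 1–4 of [1]. The gradient is $\delta$-Lipschitz, the Hessian is Lipschitz, and the costs agree. The noise has fourth moment at most $(4\sigma_k)^4$, and its covariance is Lipschitz and at least $\varepsilon^2\sigma_k^2I$. Assumption 3 covers all step-sizes for which the constant $c_1$ of [1] is positive.

We let $\varepsilon\to0$. This describes saddles at which the sample gradients vanish, as they do for the neural-network loss in [1, Section 5]. The noise is then not approximately isotropic, which [1, Section 4.3] assumes in order to discard a logarithm. Here that logarithm equals $\log(64/\varepsilon^2+1)$ for every policy, so the escape-time formula of [1] still leads to (2).

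Throughout, $c$ and $C$ denote positive absolute constants, $\asymp$ denotes equality up to such constants, and
$$
R\triangleq\frac{3K\delta^2}{\tau\sigma_{\min}},\qquad L\triangleq\log R\ge1 .
$$

## 3. Escape-Time Analysis

### 3.1. Growth Rate Relations

Let $i_\varepsilon$ be the first iteration at which some agent has $|x_{k,i}|>1$. No weighted centroid can leave this strip earlier. Up to time $i_\varepsilon$, the vector of first coordinates obeys

$$
x_i=M_ix_{i-1}+\mu\varepsilon A_i^{\mathsf T}\operatorname{diag}(\sigma_k)\,\zeta_i^{(1)},\qquad M_i=A_i^{\mathsf T}\operatorname{diag}(1+\mu\tau+\mu\sigma_k\xi_{k,i}). \tag{4}
$$

By the subadditive ergodic theorem, applied over whole periods, the deterministic limit
$$
\Lambda=\lim_{n\to\infty}\frac1n\log\|M_n\cdots M_1\|_\infty
$$
exists almost surely and in mean. Write $\Lambda_+=\max(\Lambda,0)$.

**Lemma 1 (Escape time).** *For a fixed schedule and step-size, $i_\varepsilon/\log(1/\varepsilon)\to1/\Lambda_+$ in probability as $\varepsilon\to0$, where $1/0=\infty$.*

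*Proof.* Run (4) for all time and fix $a>0$. Choose a multiple $N$ of the period with $\mathbb E\log\|M_N\cdots M_1\|_\infty<N(\Lambda+a)$. For sufficiently small $\theta\in(0,1)$, we then have $\mathbb E\|M_N\cdots M_1\|_\infty^\theta\le e^{\theta N(\Lambda+a)}$. Expanding (4) and using independence between blocks gives
$$
\Pr(i_\varepsilon\le n)\le\sum_{i\le n}\mathbb E\|x_i\|_\infty^\theta\le C'\varepsilon^\theta n^2e^{\theta(\Lambda_++a)n},
$$
with $C'$ independent of $n$ and $\varepsilon$. This tends to zero for $n=\lfloor\log(1/\varepsilon)/(\Lambda_++2a)\rfloor$.

Now let $\Lambda>0$. Given the signs, $x_n$ is Gaussian. The contribution of $\zeta_1$ alone gives some coordinate a standard deviation of at least $\mu\varepsilon\sigma_{\min}\|M_n\cdots M_2\|_\infty/\sqrt K$. For $n=\lceil(1+a)\log(1/\varepsilon)/\Lambda\rceil$ this diverges in probability, so $\Pr(i_\varepsilon\le n)\to1$. ∎

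We therefore measure a schedule by its *tuned escape time*
$$
\mathcal T\triangleq\inf_{0<\mu\le1/(2\delta)}1/\Lambda_+ .
$$

Set $\nu=\mu/(1+\mu\tau)\in[2\mu/3,\mu]$ and $b_k=\nu\sigma_k\le1/2$. Let $X$ be a walk whose $t$-th step has transition matrix $A_{n+1-t}^{\mathsf T}$, started from a fixed law of full support. Expanding $M_n\cdots M_1\mathbf 1$ over paths and relabeling the signs gives

$$
\Lambda=\log(1+\mu\tau)-F,\qquad F=\lim_nF_n,\qquad F_n=-\frac1n\mathbb E\log W_n, \tag{5}
$$

where
$$
W_n=\mathbb E_X\prod_{t=1}^n(1+b_{X_t}\xi_{X_t,t}).
$$
Since $\mathbb EW_n=1$, we have $F\ge0$. Thus $F$ is the growth rate lost to noise. Note also that $\nu\tau\le\log(1+\mu\tau)\le\mu\tau$.

### 3.2. Effective Noise Power

Let $A$ be a reversible policy on the subgraph induced by a nonempty set $U$. Write $P=A^{\mathsf T}$ and $B_{k\ell}=\sqrt{a_{k\ell}a_{\ell k}}$. For a probability vector $q$ on $U$, put $z_k=\sqrt{q_k}$ and

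$$
\mathcal I_A(q)\triangleq1-z^{\mathsf T}Bz=\sum_{\{k,\ell\}}\Big(\sqrt{q_kP(k,\ell)}-\sqrt{q_\ell P(\ell,k)}\Big)^2. \tag{6}
$$

The sum runs over edges. This quantity lies in $[0,1]$ and vanishes only at $q=p$.

Conversely, let $B$ be symmetric, nonnegative, irreducible and supported on edges and loops, with largest eigenvalue one and unit Perron vector $\varphi$. Then $B$ arises from the reversible policy $P(k,\ell)=B_{k\ell}\varphi_\ell/\varphi_k$, for which $p_k=\varphi_k^2$.

**Definition 1 (Effective noise power and critical step-size).** For $s>0$, let
$$
V(s)\triangleq\inf_{U,A}\ \max_q\Big\{\sum_{k\in U}q_k^2\sigma_k^2-\frac{\mathcal I_A(q)}s\Big\},
$$
and define
$$
\mu_\star\triangleq\sup\Big\{\mu\le\frac1{2\delta}:\ \mu V(\mu^2)\le\tau\Big\},\qquad\mathcal T_\star\triangleq\frac1{\mu_\star\tau}.
$$

The function $V$ is nondecreasing. Taking $q=p$ gives $V\ge\Sigma$, and taking a singleton $U$ gives $V\le\sigma_{\min}^2$. In particular,

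$$
\mu_\star\ge\tau/(2\delta^2). \tag{7}
$$

### 3.3. Performance Limits

We turn any schedule with small loss $F$ into a reversible policy with a small value in Definition 1. In this subsection, fix a schedule and a step-size $\mu\ge\mu_\star$. Set $\eta=R^{-3}$ and take $n\ge\eta^{-2}$.

Let $\mathsf P$ be the law of $X=(X_1,\dots,X_n)$ and $\mathbb P$ the uniform law of the signs. Define two joint laws:
$$
\widetilde{\mathbb P}(X,\xi)=\mathsf P(X)\,\mathbb P(\xi)\prod_t(1+b_{X_t}\xi_{X_t,t}),\qquad\mathbb Q(X,\xi)=\frac{\widetilde{\mathbb P}(X,\xi)}{W_n(\xi)}.
$$
Under $\widetilde{\mathbb P}$, the signs are independent given $X$, with means $b_k1\{X_t=k\}$. Under $\mathbb Q$, their marginal law is uniform. Hence $\mathrm{KL}(\mathbb Q\|\widetilde{\mathbb P})=nF_n$.

All expectations in this subsection are under $\mathbb Q$. Put
$$
\Delta_{k,t}=\mathbb E[\xi_{k,t}\mid X]-b_k1\{X_t=k\},
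$$
$$
\pi_k=\frac1n\sum_t\mathbb Q(X_t=k),\qquad\omega_k=\frac1{2n}\sum_t\mathbb E\big[\|\Delta_{\cdot,t}\|^2\,1\{X_t=k\}\big].
$$
For a set $S$ we write $\pi(S)=\sum_{k\in S}\pi_k$, and similarly for other weights.

Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. The chain rule and Pinsker's inequality therefore give

$$
\frac1n\mathrm{KL}(\mathbb Q_X\|\mathsf P)+\sum_k\omega_k\le F_n. \tag{8}
$$

For sets $S\subseteq S'$, define a binary sequence by $\chi_0=0$ and
$$
\chi_t=\begin{cases}1,&X_t\in S,\\0,&X_t\notin S',\\\chi_{t-1},&\text{otherwise.}\end{cases}
$$
A *crossing* is a switch of $\chi$ from one to zero. Let $d(S,S')$ be the expected number of crossings divided by $n$.

**Lemma 2 (Noise of a group forces crossings).** *For all $S\subseteq S'$,*
$$
\nu^2\sum_{k\in S}\pi_k^2\sigma_k^2\le4\pi(S')\big[\omega(S')+6L\,d(S,S')+3\eta\big].
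$$
*Moreover, $KL\eta\le4F_n$.*

*Proof.* Denote the left side by $v$, and set
$$
Y_t=\sum_{k\in S}\pi_kb_k\xi_{k,t},\qquad y=\frac1n\sum_t\mathbb E[\chi_tY_t].
$$
We have $1\{X_t\in S\}\le\chi_t\le1\{X_t\in S'\}$. Conditioning on $X$ and applying Cauchy–Schwarz gives
$$
y\ge v-\sqrt{2v\,\pi(S')\,\omega(S')}.
$$

For a fixed binary sequence $u$ and $\theta>0$, uniformity of the signs gives
$$
\mathbb E\exp\Big(\theta\sum_tu_tY_t-\frac{\theta^2v}2\sum_tu_t\Big)\le1 .
$$
Multiply by $\mathbb Q(\chi=u)$, sum over $u$, keep only the term $u=\chi$ inside the expectation, and apply Jensen's inequality. With $\mathsf H$ the entropy of $\chi$, this gives $\theta y\le\theta^2v\pi(S')/2+\mathsf H/n$. Optimizing over $\theta$ yields $y\le\sqrt{2v\pi(S')\mathsf H/n}$. The two bounds on $y$ imply

$$
v\le4\pi(S')\big[\omega(S')+\mathsf H/n\big]. \tag{9}
$$

The expected number of switches of $\chi$ is at most $2nd+1$, where $d=d(S,S')$. Bound $\mathsf H$ by the cross-entropy against a sequence that switches independently with probability $\eta$:
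$$
\mathsf H\le(2nd+1)\log(1/\eta)+2n\eta\le n(6Ld+3\eta).
$$
This proves the first claim.

If $S$ contains all agents, then $\mathsf H=0$, and (8)–(9) give $\nu^2\Sigma\le4F_n$. By (7) and $\Sigma\ge\sigma_{\min}^2/K$, we also have $\nu^2\Sigma\ge K/R^2\ge KL\eta$. ∎

Let $D$ be the largest number of edges in an induced path of the graph. For a tree, $D$ is the diameter.

**Lemma 3 (Crossings are limited by capacity).** *There are symmetric edge weights $c_{k\ell}\ge0$ with $\sum_{\ell\ne k}c_{k\ell}\le\pi_k$ and the following property. Write $\mathcal E(f)=\sum_{\{k,\ell\}}c_{k\ell}(f_k-f_\ell)^2$. Let $S\subseteq S'$, and let $f$ equal one on $S$ and zero outside $S'$.*

*(i) For a reversible policy, the weights can be chosen so that*
$$
d(S,S')\le3\mathcal E(f)+\omega'(S'),
$$
*where $\omega'\ge0$ is a fixed vector with $\sum_k(\omega_k+\omega'_k)\le F_n$.*

*(ii) For any schedule, they can be chosen so that*
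$$
d(S,S')\le CDL^2\,\mathcal E(f)+\eta .
$$

*Proof of (i).* Start the walk from its stationary law. Reversing both the path and the signs in time preserves $\mathbb Q$. Hence
$$
c_{k\ell}=\frac1n\sum_{t<n}\mathbb Q(X_t=k,X_{t+1}=\ell)
$$
is symmetric, with row sums at most $\pi_k$. Normalize its nonzero rows, including the diagonal entries, to obtain a kernel $\widetilde P$. Define
$$
\mathrm{kl}_t=\mathrm{KL}\big(\mathbb Q(X_{t+1}\in\cdot\mid X_1,\dots,X_t)\,\big\|\,\widetilde P(X_t,\cdot)\big),\qquad\omega'_k=\frac1n\sum_{t<n}\mathbb E\big[\mathrm{kl}_t\,1\{X_t=k\}\big].
$$
Replacing $\widetilde P$ by $P$ would increase $\sum_k\omega'_k$ by $\sum_{k,\ell}c_{k\ell}\log(\widetilde P(k,\ell)/P(k,\ell))\ge0$. The chain rule and (8) thus give the stated bound on $\omega'$.

We may replace $f$ by a minimizer of $\mathcal E$ with the same boundary values, chosen with values in $[0,1]$. Then $\sum_\ell c_{k\ell}(f_k-f_\ell)=0$ for $k\in S'\setminus S$, and consequently
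$$
\sum_{k\in S}\sum_\ell c_{k\ell}(f_k-f_\ell)=\mathcal E(f).
$$

The number of crossings is at most $\sum_{t<n}\chi_t(f(X_t)-f(X_{t+1}))$. Indeed, each completed run of ones contributes one, and an unfinished run contributes a nonnegative amount.

Now use the variational formula for relative entropy and the bound $e^u\le1+u+u^2$ for $|u|\le1$. On $\{X_t=k\}$ they give
$$
\mathbb E[f(X_t)-f(X_{t+1})\mid X_1,\dots,X_t]\le\mathrm{kl}_t+\sum_\ell\widetilde P(k,\ell)\big[(f_k-f_\ell)+(f_k-f_\ell)^2\big].
$$
Multiply by $\chi_t/n$, sum over $t$ and take expectations. The three terms contribute at most $\omega'(S')$, exactly $\mathcal E(f)$, and at most $2\mathcal E(f)$, respectively.

*Proof of (ii).* Let $j_0=\lceil\log_2(1/\eta)\rceil$. Consider all dyadic time intervals $[1+i2^j,\,1+(i+1)2^j]\subseteq[1,n]$ with $0\le j\le j_0$. For each, join the walk's two endpoint positions by a shortest path in the subgraph induced by the agents visited during that interval. This path is induced, so it has at most $D$ edges.

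Let $N_{k\ell}$ count the chosen paths that use the edge $\{k,\ell\}$. Each time belongs to at most two intervals of each length, and each path has at most two edges at $k$. Therefore
$$
\sum_\ell N_{k\ell}\le4(j_0+1)\,\#\{t:X_t=k\},
$$
and $c_{k\ell}=\mathbb EN_{k\ell}/(4n(j_0+1))$ has the required row sums.

The crossings determine disjoint time intervals over which $f(X_t)$ falls from one to zero. At most $n\eta$ of them are longer than $2^{j_0}$. Each of the others is tiled by at most $2(j_0+1)$ dyadic intervals. The corresponding chosen paths have at most $2(j_0+1)D$ edges in total. By Cauchy–Schwarz, the squared increments of $f$ along them sum to at least $1/(2(j_0+1)D)$. Different crossings use different dyadic intervals, so
$$
d(S,S')\le\eta+8(j_0+1)^2D\,\mathcal E(f).
$$
Finally, $j_0+1\le CL$. ∎

**Theorem 1 (Unavoidable loss).** *Under Assumptions 1–3, let $\mu\ge\mu_\star$. Every reversible policy satisfies*
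$$
F\ge\frac{c\nu^2}{L}\,V\Big(\frac{c\nu^2}L\Big),
$$
*and every schedule satisfies*
$$
F\ge c\nu^2\,V\Big(\frac{c\nu^2}{DL^3}\Big).
$$

*Proof.* In the reversible case set $\Gamma=L$. In the general case set $\Gamma=DL^3$ and $\omega'=0$. Let
$$
\bar\omega_k=\omega_k+L\omega'_k+L\eta,\qquad\Omega=\sum_k\bar\omega_k .
$$
Then $\Omega\le5LF_n$ in the first case and $\Omega\le5F_n$ in the second. Since $n$ may tend to infinity, it suffices to prove

$$
\nu^2V(c\nu^2/\Gamma)\le C\Omega. \tag{10}
$$

Because $\nu^2V\le1/4$, we may assume $\Omega<\Gamma/2$.

*Step 1: from sets to functions.* Lemmas 2 and 3 give

$$
\nu^2\sum_{k\in S}\pi_k^2\sigma_k^2\le C\pi(S')\big[\Gamma\mathcal E(f)+\bar\omega(S')\big]. \tag{11}
$$

Take $g\ge0$ with $\sum_k\pi_kg_k^2=1$. For $j\in\mathbb Z$, apply (11) to
$$
S_j=\{g\ge2^j\},\qquad S'_j=\{g>2^{j-1}\},\qquad f_j=\min\{1,(2^{1-j}g-1)_+\}.
$$
These satisfy
$$
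4^j\pi(S_j')\le4,\qquad\sum_j4^j\mathcal E(f_j)\le4\mathcal E(g),\qquad\sum_j4^j\bar\omega(S'_j)\le\frac{16}3\sum_k\bar\omega_kg_k^2 .
$$
The middle bound holds because, on each edge, the increments of the functions $2^{j-1}f_j$ share a sign and sum to the increment of $g$. Multiplying (11) by $16^{j+1}$ and summing over $j$ gives

$$
\nu^2\sum_k\pi_k^2\sigma_k^2g_k^4\le C\Gamma\Big[\mathcal E(g)+\frac1\Gamma\sum_k\bar\omega_kg_k^2\Big]. \tag{12}
$$

*Step 2: from functions to a policy.* Let $U_0=\{k:\bar\omega_k\le\Gamma\pi_k\}$. Then $\pi$ is positive on $U_0$, and $\pi(U_0^c)\le\Omega/\Gamma<1/2$.

For $g$ supported on $U_0$, write the bracket in (12) as $z^{\mathsf T}Zz$, where $z_k=\sqrt{\pi_k}\,g_k$. The matrix $Z$ is symmetric and positive semidefinite. Its diagonal entries are at most two, and its off-diagonal entries are nonpositive and supported on edges.

Since $\mathcal E(1_{U_0})\le\pi(U_0^c)$, testing with $g=1_{U_0}$ shows that the smallest eigenvalue $\lambda$ of $Z$ satisfies $\lambda\le4\Omega/\Gamma<2$. Choose an irreducible block $Z_U$ with this eigenvalue. By Section 3.2, the matrix
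$$
B=\frac{2I-Z_U}{2-\lambda}
$$
arises from a reversible policy $A'$ on $U$. For every probability vector $q$ on $U$, inequality (12) with $z=\sqrt q$ becomes
$$
\nu^2\sum_kq_k^2\sigma_k^2\le C\Gamma\big[\lambda+(2-\lambda)\mathcal I_{A'}(q)\big]\le4C\Omega+2C\Gamma\,\mathcal I_{A'}(q).
$$
This proves (10). ∎

### 3.4. Performance Guarantees

**Lemma 4 (Finite-horizon variance).** *Let $P=A^{\mathsf T}$ be a fixed policy and $T\ge1$ an integer. If*
$$
\max_k\sum_{t=1}^T\sum_\ell P^t(k,\ell)^2\,b_\ell^2\le\frac19,
$$
*then $F\le3/T$.*

*Proof.* For a walk started at one agent, expand $W_T$ in products of distinct signs. These products are orthonormal, and the squared coefficients of degree $j$ sum to at most $9^{-j}$. Hence $\operatorname{Var}W_T\le1/8$. By convexity, this holds for every starting law.

The process $W_t$ is a martingale with $W_0=1$ and $W_t\ge W_{t-1}/2$. Stop it when it first falls below $1/2$, or at time $T$ if that comes first. The stopped value is at least $1/4$. By Kolmogorov's inequality, the epoch lasts $T$ steps with probability at least $1/2$.

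Now restart from the normalized weights of the walk's endpoint, and repeat. After $m$ epochs, $W\ge4^{-m}$. By the martingale strong law, these epochs almost surely last at least $(1/2-o(1))mT$ steps. Since $n^{-1}\log W_n\to-F$ almost surely, $F\le2\log4/T\le3/T$. ∎

**Theorem 2 (Achievability).** *Under Assumptions 1–3, some primitive reversible policy on the whole graph, with some admissible step-size, has $\Lambda\ge c\mu_\star\tau/\sqrt L$.*

*Proof.* Let $\alpha=\mu_\star\tau\le1/2$. Monotonicity gives $V(\mu_\star^2/4)\le\tau/\mu_\star$. Hence there is a reversible policy $A_0$, with symmetric matrix $B_0$ on a set $U_0$, such that
$$
\mu_\star^2\sum_kq_k^2\sigma_k^2\le2\alpha+4\mathcal I_{A_0}(q)\quad\text{for all }q.
$$

*Step 1: removing small Perron entries.* Let $\varrho(U)$ be the largest eigenvalue of $B_0$ restricted to $U$. Choose a nonempty $U\subseteq U_0$ that maximizes $\varrho(U)-\alpha|U|/K$. The restriction is irreducible, and $\varrho(U)\ge1-\alpha$.

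Let $\varphi$ be its unit Perron vector. By the Rayleigh principle, deleting $k$ lowers $\varrho$ by at most $2\varphi_k^2$. Maximality and (7) give $\varphi_k^2\ge\alpha/(2K)\ge R^{-2}$. This also holds when $U$ is a singleton.

Let $A$ be the policy associated with $B=\frac12\big(I+(B_0)_U/\varrho(U)\big)$. Then $0\preceq B\preceq I$ and $p_k\ge R^{-2}$. Also $\mathcal I_{A_0}\le\alpha+2\mathcal I_A$ on $U$, so

$$
\mu_\star^2\sum_kq_k^2\sigma_k^2\le6\alpha+8\,\mathcal I_A(q). \tag{13}
$$

*Step 2: entropy decay.* Let $q'=qP$, $z=\sqrt q$ and $z'=\sqrt{q'}$. By reversibility, $\mathrm{KL}(q\|p)-\mathrm{KL}(q'\|p)$ is the relative entropy between the pair laws $q_kP(k,\ell)$ and $q'_\ell P(\ell,k)$. Relative entropy dominates squared Hellinger distance, so this difference is at least
$$
2(1-z^{\mathsf T}Bz')\ge2(1-\|Bz\|)\ge1-\|Bz\|^2\ge\mathcal I_A(q).
$$
Telescoping gives $\sum_{t\ge0}\mathcal I_A(P^t(k,\cdot))\le\log(1/p_k)\le2L$. With (13), we obtain
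$$
\sum_{t=1}^T\sum_\ell P^t(k,\ell)^2\sigma_\ell^2\le\frac{6\alpha T+16L}{\mu_\star^2}.
$$

*Step 3: choice of parameters.* Take $T=\lceil10^4L/\alpha\rceil$ and $\nu=\mu_\star/(1600\sqrt L)$. The step-size $\mu=\nu/(1-\nu\tau)$ is admissible, and Lemma 4 gives $F\le3/T\le\nu\tau/2$. Thus $\Lambda\ge\nu\tau/2$ on $U$.

To include all agents, start from the symmetric weights $p_kP(k,\ell)$, add a constant $a>0$ on every edge and loop of the graph, and normalize the rows. The resulting policy is primitive and reversible. As $a\to0$, its transition matrix on $U\times U$ is entrywise at least $(1-o(1))P$. Its growth rate is therefore at least $\nu\tau/2-o(1)$. ∎

Combining the two directions gives the main result.

**Theorem 3 (Best escape time).** *Under Assumptions 1–3, on every connected graph,*
$$
\frac{c\,\mathcal T_\star}{L}\ \le\ \inf_{\text{reversible policies}}\mathcal T\ \le\ C\sqrt L\;\mathcal T_\star,
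\qquad\qquad
\inf_{\text{schedules}}\mathcal T\ \ge\ \frac{c\,\mathcal T_\star}{\sqrt{DL^3}} .
$$
*Moreover, $\Lambda<0$ for every reversible policy when $\mu>CL\mu_\star$, and for every schedule when $\mu>C\sqrt{DL^3}\,\mu_\star$.*

*Proof.* The upper bound is Theorem 2. Suppose that $\mu\ge\mu_\star$ and $\Lambda\ge0$. Then $F\le3\nu\tau/2$. Put $\mu'=\nu/(C_1L)$ for a reversible policy and $\mu'=\nu/(C_1\sqrt{DL^3})$ for a general schedule. If the absolute constant $C_1$ is large, Theorem 1 and the monotonicity of $V$ give $\mu'V(\mu'^2)\le\tau$. Hence $\mu'\le\mu_\star$, which proves the last assertion. The lower bounds follow from $\Lambda\le\mu\tau$. ∎

The lower bounds constrain any guarantee on $i_\varepsilon$ for (1) that uses only the modeling conditions of [1]. The upper bound concerns the present saddle. Agent-dependent step-sizes and weights that depend on the iterates are not covered, and we do not claim that the factor $\sqrt D$ is sharp.

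## 4. Comparative Analysis

### 4.1. Small Step-Sizes and Reference Times

On a fixed network, $V(s)\to\Sigma$ as $s\to0$. To see this, take the Metropolis–Hastings policy in Definition 1. Its penalty vanishes only at $p$, so by compactness the maximizers converge to $p$. Thus (2) is the small-step limit of (3), in agreement with [1].

In Sections 4.2 and 4.3, we take $\sigma_k=\sigma=\delta$ and $\kappa=\sigma/\tau\ge1$, so that $L=\log(3K\kappa)$. Write $b=\nu\sigma$. Uniform averaging on the complete graph has
$$
F=-\tfrac12\,\mathbb E\log(1-b^2\bar\xi^{\,2})\asymp b^2/K,
$$
where $\bar\xi$ is the mean of $K$ signs. Hence $\mathcal T\asymp\kappa+\kappa^2/K$. A single agent needs time of order $\kappa^2$, and the speedup is linear until $K\asymp\kappa$.

### 4.2. Saturation of the Speedup on Trees

**Theorem 4 (Hierarchical networks).** *Let $\sigma_k=\sigma=\delta$, $h\ge1$ and $\gamma=1/(2^{h+2}-3)$.*

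*(i) Every rooted tree of depth at most $h$ has $\mathcal T_\star\ge\kappa^{1+\gamma}/2$. Consequently, every schedule on it has*
$$
\mathcal T\ge c\,\kappa^{1+\gamma}/\sqrt{hL^3}.
$$

*(ii) The complete $m$-ary tree of depth $h$ with $m\ge8\kappa^2$ has $\mathcal T_\star\le4\kappa^{1+\gamma}$. Consequently, some fixed policy on it has $\mathcal T\le C\sqrt L\,\kappa^{1+\gamma}$.*

*Proof of (i).* Let $\beta=\mu^2\sigma^2\le1/4$ and $r_j=(\beta/4)^{2^j-1}$, so that $r_0=1$ and $r_{j+1}=\beta r_j^2/4$. Suppose some reversible policy on a subtree satisfies

$$
\sum_kq_k^2-\mathcal I_A(q)/\beta<r_h^2/2\quad\text{for all }q. \tag{14}
$$

Within this subtree, let $S_v$ consist of $v$ and its descendants. Let $c_v$ be the stationary flow from $v$ to its parent, with $c_v=0$ at the top vertex. For $q=p(\cdot\mid S_v)$, formula (6) gives $\mathcal I_A(q)=c_v/p(S_v)$. For $j\le h$, inequality (14) therefore yields

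$$
p_v\ge r_j\,p(S_v)\quad\Longrightarrow\quad c_v\ge\tfrac12\beta r_j^2\,p(S_v). \tag{15}
$$

We claim that the premise holds whenever $S_v$ has depth at most $j$. This is clear for $j=0$. If it holds with $r_j$ at every child $v$ of $u$, then reversibility gives
$$
p_u\ge\sum_vc_v\ge\tfrac12\beta r_j^2\big(p(S_u)-p_u\big).
$$
Hence $p_u\ge r_{j+1}p(S_u)$, which proves the claim.

At the top vertex, (15) contradicts $c_v=0$. Thus $V(\mu^2)\ge\sigma^2r_h^2/2$. The condition $\mu V(\mu^2)\le\tau$ then forces $(\mu\sigma/2)^{1/\gamma}\le1/\kappa$, which is the bound on $\mathcal T_\star$. Apply Theorem 3 with $D\le2h$.

*Proof of (ii).* Now set $\beta=\kappa^{-2\gamma}$, $r_j=\beta^{2^j-1}$ and $\theta_j=\beta r_j/4$. Count levels upward from the leaves. An agent at level $j<h$ gives weight $\theta_j$ to its parent. Every non-leaf gives weight $1/(2m)$ to each child. Each agent keeps the remaining weight.

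Fix $q$. Let $Q_j$ be its mass at level $j$, and let $\mathcal I_j$ be the part of $\mathcal I=\mathcal I_A(q)$ from edges between levels $j$ and $j+1$. The edge from $v$ at level $j$ to its parent $u$ contributes $\big(\sqrt{\theta_jq_v}-\sqrt{q_u/(2m)}\big)^2$. The inequality $x^2\le2(x-y)^2+2y^2$, used in both directions, gives

$$
Q_{j+1}\le4\mathcal I_j+4\theta_jQ_j,\qquad\theta_jq_v\le2\mathcal I_j+Q_{j+1}/m. \tag{16}
$$

Since $4\theta_j\le1$ and $4\theta_jr_j=r_{j+1}$, the first bound implies $Q_j\le4\mathcal I+r_j$. For $j<h$, the second then gives
$$
\sum_{v\text{ at level }j}q_v^2\le(4\mathcal I+r_j)\max_{v\text{ at level }j}q_v\le4\mathcal IQ_j+\frac{8\mathcal I_j+4Q_{j+1}/m}\beta .
$$
At the root, $Q_h^2\le4\mathcal IQ_h+4\mathcal I+r_h^2$. Summing over levels,
$$
\sum_vq_v^2\le\frac{16\,\mathcal I}\beta+\frac4{m\beta}+r_h^2 .
$$
For $\mu=\sqrt\beta/(4\sigma)$, it follows that
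$$
\mu V(\mu^2)\le\frac\sigma4\Big(\frac{4\kappa^\gamma}m+\frac1\kappa\Big)\le\tau .
$$
Hence $\mu_\star\ge\kappa^{-\gamma}/(4\sigma)$, and Theorem 3 completes the proof. ∎

The exponents $1+\gamma$ for depths one, two and three are $6/5$, $14/13$ and $30/29$. In particular, no schedule on a star has speedup beyond $\kappa^{4/5}$, up to logarithmic factors.

### 4.3. Cost of Employing Metropolis–Hastings Weights

With equal noise levels, the policy of [1, Theorem 6] gives each edge the weight $1/\max(|\mathcal N_k|,|\mathcal N_\ell|)$.

**Theorem 5 (Metropolis–Hastings can lose the speedup).** *On the trees of Theorem 4(ii), with the same noise levels, the Metropolis–Hastings policy has $\mathcal T\ge c\kappa^2/L$.*

*Proof.* All edges have the same weight $a$, equal to $1/(m+1)$ if $h=1$ and $1/(m+2)$ otherwise. Leaves have self-weight $1-a$, and the other agents have self-weight $a$ or $2a$.

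Put $\theta=1-1/\log(1/a)\in[1/2,1)$. Every positive entry of $P$ is at least $a$, so $P(k,\ell)^\theta\le eP(k,\ell)$. Let $f_k=(2e)^{\operatorname{level}(k)}$. The ratio $\sum_\ell P(k,\ell)^\theta f_\ell/f_k$ is at most $1+2e^2a$ at a leaf, and at most $\frac12+2ea+2e^2a$ elsewhere. Both are at most $1+21a$.

The binomial series and $\log(1/a)\le L$ give
$$
\mathbb E(1+b\xi)^\theta\le1-\tfrac12\theta(1-\theta)b^2\le e^{-b^2/(4L)}.
$$
Applying $(\sum_j u_j)^\theta\le\sum_j u_j^\theta$ to the sum over paths, we get
$$
\mathbb EW_n^\theta\le C'(1+21a)^ne^{-nb^2/(4L)},
$$
with $C'$ independent of $n$. Jensen's inequality yields $F\ge\theta F\ge b^2/(4L)-21a$.

If $\Lambda>0$, then $F\le\mu\tau\le3b/(2\kappa)$. Since $a\le1/(8\kappa^2)$, this forces $b\le CL/\kappa$. Hence $\Lambda\le CL/\kappa^2$. ∎

On these trees, the minimizer of (2) is slower than the best policy by a factor of at least $c\kappa^{1-\gamma}/L^{3/2}$, although all agents have identical data distributions.

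### 4.4. Effect of a Noisy Relay

The value of (2) barely changes when one of many agents becomes noisier. The best escape time can depend polynomially on that agent's noise.

**Theorem 6 (Star with a noisy hub).** *Let a star have $m$ leaves of noise level $\sigma$ and a hub of noise level $\sigma_0=\delta\ge\sigma$. Then*
$$
\mathcal T_\star\asymp\frac{\sigma_0}\tau+\min\Big\{\frac{\sigma^2}{\tau^2},\ \frac{\sigma^2}{m\tau^2}+\Big(\frac{\sigma^4\sigma_0^2}{\tau^6}\Big)^{1/5}\Big\}.
$$
*Up to a factor $CL^{3/2}$, this is the best tuned escape time over all schedules.*

*Proof.* We show that, for $s\le1/(64\sigma_0^2)$,

$$
V(s)\asymp\min\{\sigma^2,\ \sigma^2/m+s^2\sigma^4\sigma_0^2\}. \tag{17}
$$

First, $V\ge\Sigma\ge\sigma^2/(2m)$. Suppose a policy has value below $\sigma^2/2$ in Definition 1. Testing with a point mass shows that every leaf in $U$ gives the hub weight at least $s\sigma^2/2$. The hub's Perron entry then satisfies $p_0\ge(1-p_0)s\sigma^2/2$, so $p_0\ge s\sigma^2/4$. Testing with $q=p$ gives a value of at least $s^2\sigma^4\sigma_0^2/16$. This proves the lower bound in (17).

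For the upper bound, a single leaf gives $V\le\sigma^2$. Alternatively, let each leaf give the hub weight $\theta=12s\sigma^2$, and let the hub give each leaf weight $1/(2m)$. As in (16), the hub has $q_0\le4\mathcal I+4\theta$ and each leaf has $q_v\le6\mathcal I/\theta+4/m$. Since $\mathcal I\le1$,
$$
\sum_kq_k^2\sigma_k^2\le\sigma^2\Big(\frac{6\mathcal I}\theta+\frac4m\Big)+32\sigma_0^2(\mathcal I+\theta^2)\le\frac{\mathcal I}s+\frac{4\sigma^2}m+Cs^2\sigma^4\sigma_0^2 .
$$
This proves (17).

Restricting to $\mu\le1/(8\sigma_0)$ changes $\mu_\star$ by at most a factor of four. Solving $\mu V(\mu^2)\le\tau$ with (17) gives the formula. Theorem 3 with $D\le2$ gives the last claim. ∎
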